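# Optimal Censors for Datalog Ontologies Can Require Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing an optimal stateless censor in Controlled Query Evaluation, as a function of the query, when the ontology, data and policy are fixed. We construct a Datalog instance, with one individual and predicates of arity at most two, on which every deterministic algorithm for any optimal censor takes exponential time, even on path queries. This bound is unconditional, and exponential time suffices for every Datalog instance. For an instance that uses only role inclusions and role chains, without the OWL 2 regularity restriction, we show that every optimal censor is PSPACE-hard under nondeterministic polynomial-time reductions.

## 1 Introduction

An ontology lets users infer facts that are not stored anywhere, including facts that they are not meant to see. Controlled Query Evaluation (CQE) addresses this by placing a *censor* between the users and the data [Sicherman et al., 1983; Biskup and Bonatti, 2004]. The censor withholds enough answers to keep the information described by a *policy* secret. It is *optimal* if it cannot release any further answer.

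Cuenca Grau et al. [2015] developed CQE for Datalog and the OWL 2 profiles. Their censors are stateless: the response depends on the query and not on what was asked before. Looking for optimal censors that existing query engines can run, they proposed two mechanisms, *views* and *obstructions*, and found instances on which each fails.

These failures concern the expressive power of two particular mechanisms. They leave open whether every instance has *some* optimal censor that can be computed efficiently, by whatever means. There are reasons to hope so. An instance may have infinitely many optimal censors, and a system needs only one. Moreover, as we observe in Section 4, for equality-free guarded Datalog every optimal censor adds only a polynomial-time test to query evaluation.

In Section 5 we show that the answer is negative. There is a single Datalog instance on which every deterministic algorithm for any optimal censor takes time $2^{\Omega(n)}$ on path queries with $n$ atoms. Evaluating queries is trivial in this instance, so the whole cost is due to censoring. The result needs no complexity-theoretic assumption and is matched by an exponential upper bound. It also extends beyond optimal censors, to every confidentiality preserving censor that answers those queries which all optimal censors answer.

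The difficulty is that a censor may choose what to reveal, and queries may mention all predicates of the ontology. A censor can therefore sabotage a computation encoded in the ontology, by revealing spurious intermediate facts and withholding part of the workspace. Our main construction makes it impossible for an optimal censor to withhold any of the workspace.

In Section 6 we consider role inclusions and unrestricted role chains, which belong to both RL and EL as formalised by Cuenca Grau et al. We give an instance all of whose optimal censors are PSPACE-hard under nondeterministic polynomial-time reductions. Proofs not given in the text are in the appendix.

## 2 Preliminaries

**Ontologies and Queries.** All predicates have arity at most two. A *dataset* is a finite set of facts. A *(Datalog) ontology* is a finite set of rules $\varphi\to\alpha$, where $\varphi$ is a conjunction of atoms containing all variables of the atom $\alpha$. Equality, if present, is axiomatised by rules. A rule is *guarded* if one body atom contains all its variables. A *role inclusion* has the form $R(x,y)\to S(x,y)$, and a *role chain* has the form $R(x,y)\wedge S(y,z)\to T(x,z)$.

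Conjunctive queries (CQs) are defined as usual. A *path query* is a constant-free Boolean CQ whose binary atoms, ignoring direction, form a simple path through its variables. We *freeze* a set of Boolean CQs by replacing the variables with fresh elements, different for different CQs. An ontology $\mathcal O$ and a set $\mathcal S$ of Boolean CQs entail a Boolean CQ exactly when it holds in the least model of $\mathcal O$ and the frozen $\mathcal S$.

**Complexity.** Algorithms are multitape Turing machines. We fix a binary encoding of CQs that does not depend on the ontology and can be written and parsed in polynomial time. A code of length $\ell$ describes a CQ with $O(\ell)$ atoms.

## 3 Basic Framework

The following definition is due to Cuenca Grau et al. [2015].

**Definition 1.** A *CQE instance* $\mathbf I=(\mathcal O,\mathcal D,P)$ consists of an ontology, a dataset, and a CQ called the *policy*. A *censor* $\mathsf{cens}$ maps each CQ $Q$ over the signature of $\mathbf I$ to a set of tuples $\vec a$ of constants with $\mathcal O\cup\mathcal D\models Q(\vec a)$. Its *theory* is $\{Q(\vec a)\mid \vec a\in\mathsf{cens}(Q)\}$. The censor is *confidentiality preserving* if $\mathcal O$ and this theory entail no $P(\vec a)$. It is *optimal* if it is maximal among such censors under pointwise inclusion.

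A censor *answers* a Boolean CQ if it returns the empty tuple, and *refuses* it otherwise. To *compute* a censor is to decide, given $Q$ and $\vec a$, whether $\vec a\in\mathsf{cens}(Q)$. The instance is always fixed, so it may be preprocessed in any way.

**Definition 2.** A Boolean CQ is *true* if it follows from $\mathcal O\cup\mathcal D$. A set $\mathcal S$ of true Boolean CQs is *safe* if $\mathcal O\cup\mathcal S$ entails no $P(\vec a)$. A true Boolean CQ $Q$ is *harmless* if $\mathcal S\cup\{Q\}$ is safe for every safe $\mathcal S$. A censor is *permissive* if it is confidentiality preserving and answers all harmless queries.

**Example 3.** Take the rule $\mathit{Treats}(x,y)\wedge \mathit{Oncologist}(x)\to \mathit{Ill}(y)$, the facts $\mathit{Treats}(\mathsf{Ann},\mathsf{Tom})$ and $\mathit{Oncologist}(\mathsf{Ann})$, and the policy $\mathit{Ill}(\mathsf{Tom})$. Either fact may be revealed on its own, but neither is harmless. The query $\exists x.\,\mathit{Treats}(x,\mathsf{Tom})$ is harmless. ◊

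**Lemma 4.** *The optimal censors are the maps $Q\mapsto\{\vec a\mid Q(\vec a)\in\Theta\}$ with $\Theta$ a maximal safe set. A Boolean CQ is harmless if and only if all optimal censors answer it. In particular, optimal censors are permissive.*

## 4 Upper Bounds

We begin with two simple observations. The first is obtained by admitting queries greedily in order of length.

**Proposition 5.** *Every Datalog CQE instance has an optimal censor computable in time $2^{O(\ell)}$, where $\ell$ is the length of the code of $Q(\vec a)$.*

For guarded rules, a fixed finite set of queries can stand in for everything that the censor reveals.

**Proposition 6.** *Let $\mathbf I$ have an equality-free guarded Datalog ontology and an arbitrary CQ as policy. For each optimal censor there is a finite set $\mathcal W$ such that the censor answers a true Boolean CQ $Q$ if and only if $\mathcal W\cup\{Q\}$ is safe. This test takes time polynomial in the size of $Q$.*

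Proposition 6 covers the two basic counterexamples of Cuenca Grau et al.: the triangle policy, which has no optimal view, and the rule $R(x,y)\wedge A(y)\to A(x)$, which yields an instance with no optimal obstruction. Neither of them is computationally hard.

## 5 Optimal Censors for Datalog

Our main result is that exponential time cannot be avoided.

**Theorem 7.** *There is a CQE instance $\mathbf I^*$, with an equality-free Datalog ontology, a single constant and a ground atom as policy, such that every permissive censor $\mathsf{cens}$ for $\mathbf I^*$ has the following properties.*

1. *For every deterministic machine computing $\mathsf{cens}$ and all sufficiently large $n$, there is a path query with $2n+5$ atoms on which the machine takes more than $2^{n/5}$ steps.*
2. $\mathrm{EXPTIME}\subseteq\mathrm{NP}^{\mathsf{cens}}$.

If path queries are encoded by listing their predicates and directions along the path, Proposition 5 and Theorem 7 give the tight bound $2^{\Theta(\ell)}$. With numbered variables, the lower bound reads $2^{\Omega(\ell/\log\ell)}$.

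Views, obstructions and fixed Datalog programs can all be evaluated on path queries in polynomial time. Together with Proposition 5, this gives the following consequences.

**Corollary 8.**

1. *No optimal censor for $\mathbf I^*$ is a finite Boolean combination of view censors, obstruction censors, and fixed Datalog programs run on the frozen query.*
2. *All Datalog CQE instances have optimal censors computable in polynomial space if and only if $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*
3. *No optimal censor for $\mathbf I^*$ has polynomial-size circuits, unless $\mathrm{EXPTIME}\subseteq\mathrm{NP}/\mathrm{poly}$.*

Theorem 7 also separates stateless from stateful enforcement. In $\mathbf I^*$ every Boolean CQ is true. A system that keeps a log can answer a query whenever the log stays safe, in time polynomial in the total size of the queries so far. By Lemma 4, its responses always agree with some optimal censor.

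It follows that a deterministic polynomial-time reduction that is correct for every optimal censor of $\mathbf I^*$ can decide only languages in P, since its oracle can be simulated using a log. So we cannot prove the first part of the theorem by such a reduction. The next example shows a second obstacle.

**Example 9.** Take any equality-free rules defining a predicate $\mathit{Out}$, however complex. Add the rule $\mathit{Out}(a)\wedge \mathit{Claim}(a)\to \mathit{Secret}(a)$, with $\mathit{Claim}$ and $\mathit{Secret}$ fresh. Let $a$ be the only constant, let all facts be true, and let the policy be $\mathit{Secret}(a)$. An optimal censor can refuse just the queries containing $\mathit{Claim}(a)$ or $\mathit{Secret}(a)$. It reveals $\mathit{Out}(a)$ and never consults the rules. ◊

We overcome both obstacles with the following theorem. Let $\Gamma=\{0,1\}^3$, and call the words over $\Gamma$ *names*. We read a name of length $n$ as a triple $(w,t,j)$, where $w\in\{0,1\}^n$ and $0\le t,j<2^n$ are written with the least significant bit first. The *grid* of $w$ is the set of all names with first component $w$, ordered lexicographically by $(t,j)$. In Section 5.2 we define path queries $Q_{z,0}$ and $Q_{z,1}$ with $2n+5$ atoms for each name $z$ of length $n$. They do not depend on the function $f$ below.

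**Theorem 10.** *Let $f:\Gamma^*\to\{0,1\}$ be computable in time $O(2^{n/4})$. There is an instance of the form described in Theorem 7 such that, for all sufficiently long $w$:*

1. *$Q_{z,f(z)}$ is harmless for every $z$ in the grid of $w$;*
2. *the set of all $Q_{z,b}$, with $z$ in the grid of $w$ and $b\in\{0,1\}$, is not safe.*

A permissive censor must thus refuse some $Q_{z,b}$ in each of these grids. It may choose $z$, but its refusal tells us that $f(z)\ne b$. This is enough to diagonalise.

*Proof of Theorem 7.* By padding, there is an EXPTIME-complete language $L\subseteq\{0,1\}^*$ decidable in time $O(2^{n/4})$. Define $f$ on a name $z=(w,t,j)$ of length $n$ as follows.

- If $w=0w'$, then $f(z)=1$ exactly when $w'\in L$.
- If $w=1e10^k$, run a universal machine for $2^{\lfloor n/4\rfloor}$ steps to simulate the machine with code $e$ on $Q_{z,0}$. Put $f(z)=0$ if the simulation ends in refusal, and $f(z)=1$ otherwise.
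- In all other cases put $f(z)=1$.

Let $\mathbf I^*$ be the instance that Theorem 10 gives for $f$.

Suppose that $e$ computes a permissive censor. Simulating $\tau$ steps of $e$ costs $O(\tau\log\tau)$ steps [Hennie and Stearns, 1966], plus a setup polynomial in $n$. For large $n$, the simulation therefore covers $2^{n/5}$ steps of $e$.

Let $w=1e10^k$ have length $n$, and assume that $e$ halts within $2^{n/5}$ steps on $Q_{z,0}$ for every $z$ in the grid of $w$. If $e$ refused $Q_{z,0}$, then $f(z)=0$, and $e$ would have refused a harmless query. So $e$ answers $Q_{z,0}$. Then $f(z)=1$, so $Q_{z,1}$ is harmless and is answered too. As this holds throughout the grid, the censor is not confidentiality preserving. This contradiction proves the first part.

For the second part, let $w'$ be sufficiently long and consider the grid of $0w'$. If $w'\notin L$, all its queries $Q_{z,0}$ are answered. If $w'\in L$, all its queries $Q_{z,1}$ are answered, so some $Q_{z,0}$ is refused. Guessing $z$ shows that $L\in\mathrm{NP}^{\mathsf{cens}}$. ∎

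It remains to prove Theorem 10. We first introduce programs that treat names as individuals, and then write a suitable program.

### 5.1 Name Programs

A *test* is a relation between names of equal length that is recognised by a finite automaton over $\Gamma\times\Gamma$.

**Definition 11.** A *name program* is a finite set of constant-free rules over tests and *ordinary* binary predicates. Each rule is either

- a *constraint* $\varphi\to\bot$, where $\varphi$ has a single variable; or
- a Datalog rule with an ordinary head, in which each body atom contains at least one head variable and all variables that are not in the head.

A *ground instance* of a rule substitutes names of one common length for the variables, in such a way that all tests hold, and then drops the tests. Let $N$ be a set of names. An *$N$-model* is a set of ordinary facts $R(u,v)$, with $u,v\in N$ and $|u|=|v|$, that satisfies all ground instances whose substitution uses only names from $N$. It is a *total model* if $N=\Gamma^*$. The program is *extensible* if, for every $N$, every $N$-model is contained in a total model.

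Intuitively, $N$ consists of the names that a censor reveals. Extensibility says that no choice of revealed facts gives the censor a reason to withhold a name.

For $u=\gamma_1\dots\gamma_n$ and $v=\delta_1\dots\delta_n$, let $Q[R(u,v)]$ be the existential closure of
$$
\mathit{Root}(x_0)\wedge\mathit{Root}(y_0)\wedge\bigwedge_{i=1}^n\big(\gamma_i(x_{i-1},x_i)\wedge\delta_i(y_{i-1},y_i)\big)\wedge\mathit{Tip}(x_n)\wedge\mathit{Tip}(y_n)\wedge R(x_n,y_n).
$$
Here the letters of $\Gamma$ serve as binary predicates. This is a path query with $2n+5$ atoms.

**Lemma 12.** *For every name program $\Pi$ there is an instance of the form described in Theorem 7, in which all Boolean CQs are true, such that:*

1. *if $\{Q[\alpha]\mid\alpha\in X\}$ is safe, then $X$ is contained in an $N$-model of $\Pi$ for some $N$;*
2. *if $\Pi$ is extensible and $\alpha$ belongs to every total model, then $Q[\alpha]$ is harmless.*

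The proof must allow for all CQs, including those that attach arbitrary facts to fragments of names. The ontology handles them by taking each derived fact down to the roots of its arguments and back before the fact can be used again.

### 5.2 An Extensible Program

Fix $f$ as in Theorem 10. It can be computed on one tape in time $O(2^{n/2})$. We use a deterministic one-tape machine $K$ that starts at cell $0$ of a blank tape and receives a *signal* at every step. For an input $z$ of length $n$, the signal at step $t$ is

- the $i$-th letter of $z$, if $t=2^{i-1}$ with $1\le i\le n$;
- *go*, if $t=2^{n-1}+1$;
- *wait*, otherwise.

Until *go* arrives, $K$ writes the letters it receives on consecutive cells and otherwise stays idle. It then computes $f(z)$ and remains in a halting state $h_{f(z)}$. Choose $n_0\ge2$ so that $K$ halts in fewer than $2^n$ steps for all $n\ge n_0$. Its run is then unchanged on a cyclic tape of $2^n$ cells.

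The *content* of a cell is its tape symbol, together with the state if the head is there. The content of cell $j$ after a step is a function $\Delta(r,s,r',g)$ of the previous contents of cells $j-1,j,j+1$ and the signal $g$.

The following tests hold only between names in the same grid, of length at least $n_0$.

- $\mathit{Init}_s(z,x)$: we have $x=(w,0,j)$, and cell $j$ has initial content $s$.
- $\mathit{Step}_d(x,y)$, for $d\in\{-1,0,1\}$: we have $x=(w,t,(j+d)\bmod 2^n)$ and $y=(w,t+1,j)$.
- $\mathit{Sig}_g(z,x)$: we have $x=(w,t,j)$, and $g$ is the signal at step $t$ on input $z$.
- $\mathit{First}(x,y)$ and $\mathit{Last}(x,y)$: the name $y$ is, respectively, first or last in the grid.
- $\mathit{Succ}(x,y)$: the name $y$ immediately follows $x$ in the grid.

Each is recognised by a finite automaton. For $\mathit{Sig}_g$, note that the only nonzero bit of $2^{i-1}$ is read together with the $i$-th letter of $z$. The name program $\Pi_f$ consists of the following rules.

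$$
\begin{aligned}
&(1)&\mathit{Init}_s(z,x)&\to F_s(z,x)\\
&(2)&F_s(z,x)\wedge\mathit{Step}_d(x,y)&\to F^d_s(z,y)\\
&(3)&F^{-1}_r(z,x)\wedge F^0_s(z,x)\wedge F^1_{r'}(z,x)\wedge\mathit{Sig}_g(z,x)&\to F_{\Delta(r,s,r',g)}(z,x)\\
&(4)&F_s(z,x)\wedge\mathit{Last}(x,y)&\to O_b(z,y)\quad\text{if $s$ contains $h_b$}\\
&(5)&\mathit{Last}(z,y)\wedge O_0(z,y)\wedge O_1(z,y)\wedge O_0(y,y)\wedge O_1(y,y)&\to T(z,y)\\
&(6)&\mathit{Succ}(y,y')\wedge T(z,y')\wedge T(y,y')&\to T(z,y)\\
&(7)&\mathit{First}(x,x)\wedge T(x,x)&\to\bot
\end{aligned}
$$

Rules (1)–(4) give each name $z$ a private computation of $f(z)$, with the whole grid as workspace. Rules (5)–(7) say that not every name in a grid may have both outputs. Write $z^*$ for the last name in the grid of $z$.

**Lemma 13.** *The program $\Pi_f$ is extensible. Moreover, for each grid of names of length at least $n_0$:*

1. *every total model contains $O_{f(z)}(z,z^*)$ for all $z$ in the grid;*
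2. *no $N$-model contains both $O_0(z,z^*)$ and $O_1(z,z^*)$ for all $z$ in the grid.*

The key to extensibility is the form of rule (6). To satisfy (7), a model must omit a sequence of facts $T(z,y)$ in which $y$ runs through the grid. Suppose this sequence meets a withheld name $u$. Rule (6) allows it to continue with $u$ as first argument, so that it suffices to omit one output of $u$. No revealed fact mentions $u$, so the private computation of $u$ contains nothing spurious. We can fill it in correctly, and then it has only one output. All names can thus be added without violating (7).

Theorem 10 follows from Lemmas 12 and 13 with $Q_{z,b}=Q[O_b(z,z^*)]$.

## 6 Optimal Censors for Role Chains

Rules such as (3) intersect binary relations, which the OWL 2 profiles do not allow. A different construction gives a lower bound without intersections.

**Theorem 14.** *There is a CQE instance with a single constant, a ground atom as policy, and an ontology consisting of role inclusions and role chains, such that $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathsf{cens}}$ for every permissive censor $\mathsf{cens}$. In particular, it has no polynomial-time optimal censor unless $\mathrm{NP}=\mathrm{PSPACE}$.*

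This ontology is both RL and EL in the sense of Cuenca Grau et al. It does not satisfy the additional regularity restriction that the W3C standard places on role chains.

*Proof (idea).* The ontology is a context-free grammar, and the relevant queries are cycles through the constant that spell machine configurations. The grammar generates a binary tree with the $i$-th configuration of a run at depth $i$. If the machine accepts $w$, the cycles for the configurations on input $w$ together disclose the policy. Each cycle begins and ends with a marker that is generated only at an accepting leaf. So if the machine does not accept $w$, these cycles cannot contribute to a disclosure, and they are harmless. ∎

## 7 Related Work

CQE originates with Sicherman et al. [1983] and was developed for databases by Biskup and Bonatti [2004], among others. Versions for ontologies were proposed by Bonatti and Sauro [2013] and Cuenca Grau et al. [2013]. The closest work to ours is that of Cuenca Grau et al. [2015]. They construct optimal views for guarded tree-shaped instances and optimal obstructions for linear ones, and show that the existence of an optimal view is undecidable.

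Lembo et al. [2019] avoid choosing a censor by reasoning over all optimal ones, and Cima et al. [2024] extend this approach to epistemic policies. Both study data complexity for lightweight ontologies. By Lemma 4, the intersection of all optimal censors is permissive, so our lower bounds apply to it as well. Bonatti et al. [2022] select a censor dynamically as queries arrive, as in the log-based method of Section 5. We know of no earlier superpolynomial lower bound, apart from the cost of query evaluation, that applies to all optimal censors of an instance.

Cenzer and Remmel [2006] study a related question in propositional logic. They show that polynomial-time decidable theories have exponential-time complete consistent extensions, and that some theory in NP has no polynomial-time one. In our setting the constraints come from one finite set of Datalog rules, and the safety of a finite set of queries is decidable in polynomial time. Hardness of the greedy solution does not in general transfer to all maximal solutions. For instance, the lexicographically first maximal independent set of a graph is P-complete to find [Cook, 1985], while some maximal independent set can be found in NC [Karp and Wigderson, 1985].

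Several of our ingredients are known. Proposition 6 adapts the finite-index argument of Bodirsky et al. [2021] for homomorphism-closed classes definable in guarded second-order logic. Rules (1)–(4) follow the usual simulation of machines in Datalog [Dantsin et al., 2001]. The need to tolerate arbitrary initial facts for derived predicates also arises in work on uniform boundedness [Marcinkowski, 1999]. Encoding computations in grammars by mirrored configurations goes back to Hartmanis [1967].

## 8 Conclusions

For Datalog ontologies, optimal stateless censoring takes exponential time in the size of the query in the worst case. No refinement of views or obstructions can change this. An efficient system must keep state, refuse some harmless queries, or restrict its ontologies or queries.

We leave two questions open. For unrestricted role chains there is a gap between our PSPACE lower bound and the exponential upper bound. We also do not know whether optimal censoring with polynomial overhead is always possible for OWL 2 RL with equality and regular role chains.

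## A Appendix (Proofs)

### A.1 Proofs for Sections 3 and 4

**Proof of Lemma 4.** By compactness, a set is safe if all its finite subsets are. Hence every safe set extends to a maximal one. The censor defined by a maximal safe set $\Theta$ has theory $\Theta$, and any further answer would make this theory unsafe, so the censor is optimal. Conversely, extend the theory of an optimal censor to a maximal safe set. The censor defined by this set contains the given one, and so equals it.

A harmless query belongs to every maximal safe set. If $\mathcal S$ is safe and $\mathcal S\cup\{Q\}$ is not, then any maximal safe extension of $\mathcal S$ omits $Q$. ∎

**Proof of Proposition 5.** List the codes of Boolean CQs by length and then lexicographically. Admit a query if it is true and is safe together with those admitted earlier. The admitted queries form a maximal safe set.

To decide a code of length $\ell$, we process fewer than $2^{\ell+1}$ codes. Truth is checked in time $2^{O(\ell)}$ by trying all assignments into the fixed least model of $\mathcal O\cup\mathcal D$. Safety is checked by evaluating a fixed ontology and a fixed CQ on $2^{O(\ell)}$ facts. ∎

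**Proof of Proposition 6.** Let $\sigma$ be the set of constants of $\mathbf I$. Let $\Phi$ consist of all facts over $\sigma$, and all Boolean CQs obtained from a subset of the atoms of $P$ by replacing some variables with constants from $\sigma$ and quantifying the rest. The *profile* of a finite set $\mathcal S$ of Boolean CQs records, for each set $X$ of facts over $\sigma$, which members of $\Phi$ follow from $\mathcal O\cup\mathcal S\cup X$. There are finitely many profiles.

We claim that the profiles of $\mathcal S$ and $\mathcal T$ determine whether $\mathcal S\cup\mathcal T$ is safe. They determine the least set $X$ that contains every fact over $\sigma$ following from $\mathcal O\cup\mathcal S\cup X$ or from $\mathcal O\cup\mathcal T\cup X$. Take the two corresponding least models, sharing only the elements of $\sigma$. Both have $X$ as their set of facts over $\sigma$.

The union of these models satisfies $\mathcal O$, because a match of a rule body lies wholly in a model that contains the image of its guard. So the union is the least model for $\mathcal S\cup\mathcal T$. A match of $P(\vec a)$ in it splits into two parts, one in each model, that share only elements of $\sigma$. The profiles determine whether such parts exist. This proves the claim.

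Now write the theory $\Theta$ of an optimal censor as the union of an increasing sequence of finite sets $\mathcal S_i$. Passing to a subsequence, assume that they all have the same profile, and let $\mathcal W$ be one of them. For a true $Q$, the set $\mathcal W\cup\{Q\}$ is safe exactly when all $\mathcal S_i\cup\{Q\}$ are safe. By compactness and maximality, this holds exactly when $Q\in\Theta$. The test evaluates a fixed ontology and a fixed CQ on the frozen $\mathcal W\cup\{Q\}$, so it takes polynomial time. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 12.** Let $\mathit{Eq}$ be the test for equality of names. For each ordinary $R$, add to $\Pi$ the *copy rules*
$$R(x,y)\wedge\mathit{Eq}(y,y')\to R(x,y'),\qquad R(x,y)\wedge\mathit{Eq}(x,x')\to R(x',y).$$
They conform to Definition 11 and do not change the $N$-models.

*The instance.* The only constant is $a$, the dataset contains all facts over $a$, and the policy is $\mathit{Secret}(a)$. We write $\bot$ for $\mathit{Secret}(a)$ and treat every test as a binary predicate. We abbreviate $\mathit{Tip}(x)\wedge\mathit{Tip}(y)$ by $\mathit{Tips}(x,y)$, and likewise for $\mathit{Roots}(x,y)$. Below, $\gamma$ and $\delta$ range over $\Gamma$.

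The ontology has three groups of rules. The first consists of

$$
\begin{aligned}
&(\mathrm S1)&\mathit{Root}(x)&\to G(x,x)\\
&(\mathrm S2)&G(x,y)\wedge\gamma(x,x')\wedge\gamma(y,y')&\to G(x',y')\\
&(\mathrm S3)&G(x,y)\wedge\gamma(x,x')\wedge\delta(y,y')&\to\bot\qquad(\gamma\ne\delta)\\
&(\mathrm S4)&G(x,y)\wedge\mathit{Tip}(x)\wedge\gamma(y,y')&\to\bot
\end{aligned}
$$

and their mirror images. These use a predicate $G'$ in place of $G$, exchange $\mathit{Root}$ with $\mathit{Tip}$, and reverse all letter atoms.

The second group has the following rules for each test $B$, given by a complete deterministic automaton with initial state $q_0$. In (T2), $q'$ is the successor of $q$ on $(\gamma,\delta)$.

$$
\begin{aligned}
&(\mathrm T1)&\mathit{Roots}(x,y)&\to B_{q_0}(x,y)\\
&(\mathrm T2)&B_q(x,y)\wedge\gamma(x,x')\wedge\delta(y,y')&\to B_{q'}(x',y')\\
&(\mathrm T3)&B_q(x,y)\wedge\mathit{Tips}(x,y)&\to B(x,y)\quad(q\text{ accepting})\\
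&(\mathrm T4)&B_q(x,y)\wedge\mathit{Tips}(x,y)\wedge B(x,y)&\to\bot\quad(q\text{ rejecting})
\end{aligned}
$$

The third group contains the constraints of $\Pi$, rule (P1) for every other rule $\varphi\to R(x,y)$ of $\Pi$, and rules (P2)–(P5) for every ordinary $R$.

$$
\begin{aligned}
&(\mathrm P1)&\varphi\wedge\mathit{Tips}(x,y)&\to R^\downarrow(x,y)\\
&(\mathrm P2)&R^\downarrow(x',y')\wedge\gamma(x,x')\wedge\delta(y,y')&\to R^\downarrow(x,y)\\
&(\mathrm P3)&R^\downarrow(x,y)\wedge\mathit{Roots}(x,y)&\to R^\uparrow(x,y)\\
&(\mathrm P4)&R^\uparrow(x,y)\wedge\gamma(x,x')\wedge\delta(y,y')&\to R^\uparrow(x',y')\\
&(\mathrm P5)&R^\uparrow(x,y)\wedge\mathit{Tips}(x,y)&\to R(x,y)
\end{aligned}
$$

*Part 1.* Let $\mathcal S$ be any safe set, and let $H$ be the least model of the ontology and the frozen $\mathcal S$. A *complete path* is a directed walk along letter facts from a $\mathit{Root}$ element to a $\mathit{Tip}$ element. We say that its last element *spells* its label. Since $\bot\notin H$, we have:

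(∗) Complete paths with the same first element, or the same last element, have the same label.

Indeed, if the first elements agree, (S1) and (S2) derive $G$ along the longest common prefix of the labels. Then (S3) or (S4) applies unless the labels are equal. The other case is symmetric. In particular, an element spells at most one name.

Let $N$ be the set of spelled names. Let $M$ consist of the ordinary facts $R(u,v)$ such that $|u|=|v|$ and $R(c,d)\in H$ for some $c,d$ spelling $u,v$. For any $c,d$ spelling names $u,v$ of equal length, the following hold.

- By (T1)–(T4), $B(c,d)\in H$ if and only if $(u,v)$ satisfies the test $B$.
- By (P2)–(P5), $R^\downarrow(c,d)\in H$ implies $R(c,d)\in H$.
- Hence, by the copy rules, $R(u,v)\in M$ implies $R(c,d)\in H$.

Choose one element spelling each name in $N$. A ground instance over $N$ whose body lies in $M$ then gives a match of the corresponding body in $H$. So it is not a constraint, and its head is in $M$. Thus $M$ is an $N$-model. It contains $\alpha$ whenever $Q[\alpha]\in\mathcal S$.

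*Part 2.* Let $\mathcal S$, $H$ and $M$ be as above. By extensibility there is a total model $M'\supseteq M$, and by assumption $\alpha\in M'$. Add to $H$ the frozen $Q[\alpha]$, whose elements we call *fresh*. Close the result under all rules whose head is not $\bot$, obtaining $H'$. Facts in $H$ are *old*, and the other facts of $H'$ are *new*. We show that no rule with head $\bot$ has a match in $H'$, so that $\mathcal S\cup\{Q[\alpha]\}$ is safe. Any such match would have to use a new fact.

No rule derives a letter, $\mathit{Root}$ or $\mathit{Tip}$ fact. The fresh elements therefore form two separate paths, joined by no letter fact to each other or to the rest. Hence (∗) still holds, and the other elements spell the same names as before. The only new facts for $G$ and $G'$ are of the form $G(c,c)$ and $G'(c,c)$ with $c$ fresh. So (S3), (S4) and their mirror images have no match.

Rules (T2) and (T3) produce only old facts from an old $B_q$ fact. By induction, every new $B_q(c,d)$ has a fresh argument, and there are walks of equal length from roots to $c$ and $d$ whose labels lead the automaton to $q$. Consequently:

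(∗∗) Every new test fact $B(c,d)$ has a fresh argument, and $c,d$ spell names of equal length that satisfy $B$.

A match of (T4) using a new fact would involve a fresh element, so both its $B_q$ fact and its $B$ fact would be new. The automaton would then both reject and accept the same pair of names. So (T4) has no match. Also, every test fact of $H'$ between elements spelling names of equal length is correct, by (∗∗) or by Part 1.

*Claim. For every new ordinary fact $R(c,d)$, the elements $c,d$ spell names $u,v$ of equal length, and $R(u,v)\in M'$.*

We use induction on the derivation. The claim holds for the ordinary fact of $Q[\alpha]$. Any other new $R(c,d)$ is derived by (P5). Rules (P2)–(P5) produce only old facts from old $R^\downarrow$ and $R^\uparrow$ facts, and $Q[\alpha]$ contains no facts for these predicates. So the derivation ends with a sequence of new facts obtained by (P1), some uses of (P2), then (P3), some uses of (P4), and (P5).

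Let this use of (P1) derive $R^\downarrow(c',d')$ from a match of $\varphi$. The downward steps show that $c',d'$ spell names $u,v$ of equal length. The upward steps start from the same roots, so by (∗) the elements $c,d$ also spell $u,v$.

Some atom of $\varphi$ is matched to a new fact. Otherwise $c'$ and $d'$, which occur in the match of $\varphi$, would not be fresh, and $R^\downarrow(c',d')$ would be old. By (∗∗) or by induction, the arguments of this new fact spell names of equal length. By Definition 11, the atom contains a head variable and all variables outside the head. Hence all variables of $\varphi$ are matched to elements spelling names of one common length.

Substitute these names for the variables. All tests hold. All ordinary body facts are in $M'$: the old ones because $M\subseteq M'$, and the new ones by induction. Since $M'$ is a total model, $R(u,v)\in M'$. This proves the claim.

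Finally, suppose that a constraint of $\Pi$ has a match using a new fact. By the claim or (∗∗), its only variable is matched to an element spelling a name. As before, we get a ground instance whose body lies in $M'$. This is impossible. ∎

**Proof of Lemma 13.** For a name $z$ of length at least $n_0$, let $C_z$ be the least set of facts closed under all ground instances of (1)–(4) whose head has first argument $z$. Let $w$ be the first component of $z$. By induction on $t$, we have $F_s(z,(w,t,j))\in C_z$ exactly when cell $j$ has content $s$ after $t$ steps of $K$ on $z$. Thus $O_b(z,z^*)\in C_z$ exactly when $b=f(z)$. Every total model contains $C_z$, which gives statement 1.

Write a grid as $u_0<\dots<u_m$. Suppose an $N$-model contains both outputs for every name in the grid. Then the grid is contained in $N$. Rule (5) gives $T(z,u_m)$ for all $z$ in the grid. Rule (6) gives $T(z,u_i)$ for all such $z$ and all $i$, by downward induction on $i$. This violates (7) and proves statement 2.

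For extensibility, let $M$ be an $N$-model. For each grid $u_0<\dots<u_m$ of names of length at least $n_0$, we find a set $Z$ of facts with both arguments in the grid such that

- (a) $Z\cap M=\emptyset$;
- (b) $T(u_0,u_0)\in Z$;
- (c) every ground instance with head in $Z$ has a body fact in $Z$.

The ordinary facts between names of equal length that lie in none of these sets then form a total model containing $M$. Note that if both arguments of the head of a ground instance lie in a grid, then all names used by that instance do.

If the grid is contained in $N$, let $Z$ consist of all ordinary facts over the grid that are not in $M$. Conditions (a)–(c) hold because $M$ is an $N$-model.

Otherwise, let $u_k$ be the first name of the grid outside $N$. We choose $z_0,\dots,z_m$ such that
$$z_0=u_0,\qquad z_{i+1}\in\{z_i,u_i\},\qquad T(z_i,u_i)\notin M.$$
We have $T(u_0,u_0)\notin M$, either by (7) or because $u_0\notin N$. For $i<k$, the facts $T(z_i,u_{i+1})$ and $T(u_i,u_{i+1})$ cannot both be in $M$. If they were, all their arguments would be in $N$, and (6) would give $T(z_i,u_i)\in M$. So $z_{i+1}$ can be chosen. For $i>k$, put $z_i=u_k$. This is allowed, and $T(u_k,u_i)\notin M$ because $u_k\notin N$.

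Let $Z$ consist of the facts $T(z_i,u_i)$ for $0\le i\le m$, together with all facts $R(u_k,x)\notin C_{u_k}$ such that $x$ is in the grid and $R$ is an ordinary predicate other than $T$. Condition (b) is immediate. Condition (a) holds by the choice of the $z_i$ and because no fact of $M$ mentions $u_k$. For (c), there are three cases.

- The head is $T(z_i,u_i)$ with $i<m$. Then the rule is (6), and its body contains $T(z_{i+1},u_{i+1})$.
- The head is $T(z_m,u_m)$. Then the rule is (5). Since $u_k\in\{z_m,u_m\}$, its body contains $O_{1-f(u_k)}(u_k,u_m)$, which is in $Z$.
- The head is $R(u_k,x)\notin C_{u_k}$ with $R\ne T$. Then the rule is one of (1)–(4), so all body facts have first argument $u_k$. Since $C_{u_k}$ is closed under these rules, some body fact lies outside $C_{u_k}$, and hence in $Z$. ∎

### A.3 Proofs for Section 6

**Proof of Theorem 14.** Fix a deterministic linear bounded automaton that accepts a PSPACE-complete language and keeps its input on a read-only track. Write its configurations as words over an alphabet $\Lambda$. One step is given by a length-preserving map $x\mapsto x^+$ on nonempty words, in which each letter of $x^+$ depends on the corresponding letter of $x$ and its neighbours. This map preserves the input track and fixes halting configurations.

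Let $\bar\Lambda$ be a disjoint copy of $\Lambda$. A *block* is a nonempty word over $\Lambda$ or over $\bar\Lambda$, enclosed in brackets $\langle$ and $\rangle$. The *mirror* $\bar x$ of a block $x$ is obtained by reversing the enclosed word and switching its alphabet. Extend $x\mapsto x^+$ to all blocks so that it commutes with mirroring. A block and its mirror have the same *input*, and they are *accepting* if they contain the accepting state. We use two more terminals $\vdash$ and $\dashv$, called *markers*.

*The grammar.* In the following schemes, $x$ and $y$ range over blocks.

$$
\begin{array}{llll}
(\mathrm G1)&S\to x\,[A]\,\bar x&&x\text{ an initial configuration}\\
(\mathrm G2)&A\to E\,y\,[A]&B\to[B]\,y\,E'\\
(\mathrm G3)&E\to\bar x\,[B]\,x^+&E'\to x^+\,[A]\,\bar x\\
(\mathrm G4)&A\to x\,[C]&B\to[C]\,x&x\text{ accepting}\\
(\mathrm G5)&C\to{\dashv}\,{\vdash}\\
(\mathrm G6)&S\to x\,y&&y\ne\bar x\\
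(\mathrm G7)&S\to x\,[E]\,y&S\to y\,[E']\,x&y\ne\overline{x^+}\\
(\mathrm G8)&S\to X\,S&S\to S\,X&X\text{ any symbol}
\end{array}
$$

Square brackets indicate the *centre* of a scheme. In (G6), take the opening bracket of $y$ as the centre. For each scheme with right-hand sides $\alpha[Y]\beta$, the pairs consisting of $\alpha$ and the reversal of $\beta$ are accepted by a one-way two-tape finite automaton. Using its states as fresh nonterminals, we implement the scheme by finitely many productions of the forms $U\to XU'$, $U\to U'X$, $U\to U'$ and $U\to Y$. These generate $\alpha$ and $\beta$ from the outside inwards and produce the centre last. So whenever a derivation reaches the centre, both $\alpha$ and $\beta$ have been generated in full. In (G8), $X$ ranges over these fresh nonterminals too.

Derivation trees may have nonterminals at their leaves. Call a word of terminals and nonterminals *forbidden* if it is derivable from $S$. By (G8), any word with a forbidden factor is forbidden.

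Treat every symbol as a binary predicate, and every production as a role inclusion or role chain. The dataset contains all facts over a constant $a$, and the policy is $S(a,a)$. By the usual correspondence between chain rules and grammars, a set of Boolean CQs is unsafe exactly when its frozen form has a directed walk from $a$ to $a$ with a forbidden label.

For a block $v$, let $p_v={\vdash}\,v\,\bar v\,v\,\bar v\,{\dashv}$. Let $Q_v$ be the Boolean CQ consisting of a directed cycle from $a$ to $a$ with label $p_v$, whose other vertices are distinct variables. We prove two statements.

- (i) If the machine accepts $w$, the queries $Q_v$ such that $v$ has input $w$ are together unsafe.
- (ii) Otherwise each of these queries is harmless.

A permissive censor therefore refuses one of them exactly when $w$ is accepted. Guessing $v$ then proves the theorem.

*Proof of (i).* Start with (G1) for the initial configuration $x_0$ on $w$. The *context* of an occurrence of $A$ is the block before it, and that of $B$ is the block after it. If the context $x$ is not accepting, use (G2) and (G3) to expand
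$$A\Rightarrow^*\bar x\,B\,x^+\,\overline{x^+}\,A,\qquad B\Rightarrow^*B\,\overline{x^+}\,x^+\,A\,\bar x.$$
If it is accepting, expand $A$ to $\bar x\,{\dashv}{\vdash}$ and $B$ to ${\dashv}{\vdash}\,\bar x$. The contexts advance by one machine step at each level, so this terminates.

By induction, the word derived from $A$ in context $x$ begins with $\bar x\,{\dashv}{\vdash}$ and ends with ${\dashv}{\vdash}$. The word derived from $B$ begins with ${\dashv}{\vdash}$ and ends with ${\dashv}{\vdash}\,\bar x$. Between consecutive occurrences of ${\dashv}{\vdash}$ there is therefore always a word $v\bar vv\bar v$, where $v$ has input $w$. The whole word begins with $x_0\bar x_0{\dashv}$ and ends with ${\vdash}\bar x_0$. So it is a factor of a concatenation of words $p_v$ with input $w$, and this concatenation is forbidden.

*Proof of (ii).* Let $v$ have input $w$. Suppose that $\mathcal S$ is safe but $\mathcal S\cup\{Q_v\}$ is not. We show that $w$ is accepted. Take a walk $\pi$ from $a$ to $a$ with a forbidden label. It consists of full traversals of the cycle $Q_v$ and of walks from $a$ to $a$ in the frozen $\mathcal S$. We first observe:

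(†) Every subwalk of $\pi$ with a forbidden label contains one of the two marker edges of $Q_v$.

Otherwise it would lie in one of the walks in $\mathcal S$, contradicting safety, or its label would be a factor of $v\bar vv\bar v$. But every terminal word derived from $A$, $B$, $E$ or $E'$ contains a marker. So a forbidden terminal word without markers must contain two adjacent blocks as in (G6), and $v\bar vv\bar v$ does not. This proves (†). In particular, by (G6), *adjacent blocks in the label of $\pi$ are mirrors of each other*.

Descending through uses of (G8), choose a derivation tree whose root $S$ is not expanded by (G8) and whose yield $u$ labels a subwalk of $\pi$. By (†), $u$ contains a marker. So the root is expanded by (G1) or (G7), and the centre is reached.

Suppose it is expanded by $S\to x[E]y$. Since $u$ contains a marker, the expansion of $E$ also reaches its centre. Hence $u=x\,\bar x_1\cdots x_1^+\,y$ for some block $x_1$. Adjacent blocks are mirrors, so $x_1=x$ and $y=\overline{x^+}$, contrary to (G7). The case of $E'$ is symmetric.

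So the root is expanded by (G1), for an initial configuration $x_0$. Call a block *genuine* if it or its mirror occurs in the run from $x_0$.

*Claim. The yield of every node labelled $A$ or $B$ is immediately preceded and followed in $u$ by genuine blocks.*

This holds for the topmost $A$. Suppose it holds for an $A$-node that is expanded by (G2), possibly only in part, and let $x$ be the preceding block. The nearest descendants labelled $A$ or $B$, if they exist, are the centre $B$ below $E$ and the centre $A$ of (G2).

If this $B$ exists, the yield of $E$ is $\bar x_1\cdots x_1^+$ and directly follows $x$. So $x_1=x$, and both neighbours of $B$ are genuine.

If the centre $A$ exists, it inherits its right neighbour, and its left neighbour is the block $y$ of (G2). We show that $y=\overline{x^+}$. If $B$ exists, this holds because $y$ is adjacent to $x^+$. Otherwise the yield $\eta$ of $E$ has no marker. By (†), the word $x\eta y$ is then not forbidden, so $y=\overline{x^+}$ by (G7). Nodes labelled $B$ are treated symmetrically, and the claim follows by induction.

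Every marker in $u$ is generated by a $C$-node that is the centre of (G4). By the claim, the accepting block of that scheme is adjacent to a genuine block, and so is genuine itself. Hence the run from $x_0$ accepts. Moreover, each occurrence of ${\dashv}{\vdash}$ in $u$ has genuine blocks on both sides.

By (†), one of these markers is an edge of $Q_v$. If it is $\vdash$, the block after it is $v$. If it is $\dashv$, the block before it is $\bar v$. In both cases $v$ is genuine. Thus $x_0$ has input $w$, and the machine accepts $w$. ∎
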